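# A Short Proof of the Estimation Error Bounds for Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji, Zhou and Liang bounded the estimation error of generative adversarial network (GAN) training by the Rademacher complexities of the discriminator and of its composition with the generator. The known route to this theorem combines McDiarmid's inequality with a separate symmetrization over a ghost sample. We replace both by one short induction, based on the observation that $Y-\mathbb EY$ is the midpoint of $2Y$ and $-2\mathbb EY$. The proof is self-contained and gives a slightly sharper bound. We also derive the explicit bound for positive-homogeneous networks without the Ledoux–Talagrand contraction theorem, and the minimax lower bound without Fano's inequality, in both cases with better constants.**

***Index Terms*—GAN training, estimation error, Rademacher complexity, symmetrization, minimax lower bound**

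## I. Introduction

Generative adversarial networks (GANs) [1] fit a generator to data by playing it against a family of discriminators. When the discriminators are neural networks $f(\mathbf w;\cdot)$, the quality of the fit is measured by the neural net distance [2]

$$d_{\mathcal F_{nn}}(p,q)=\sup_{\mathbf w\in W}\big[\mathbb E_{\mathbf x\sim p}f(\mathbf w;\mathbf x)-\mathbb E_{\mathbf y\sim q}f(\mathbf w;\mathbf y)\big].$$

The learner sees $n$ samples from a target distribution $p_x$ and $m$ samples of a latent variable $Z\sim p_z$. With hats denoting empirical distributions, it selects a generator $g(\widehat{\mathbf v}^*;\cdot)$, where

$$\widehat{\mathbf v}^*\in\arg\min_{\mathbf v\in V}d_{\mathcal F_{nn}}(\widehat p_x,\widehat p_{g(\mathbf v;Z)}).\tag{1}$$

The cost of having only finitely many samples is the estimation error

$$\mathcal E=d_{\mathcal F_{nn}}(p_x,p_{g(\widehat{\mathbf v}^*;Z)})-\inf_{\mathbf v\in V}d_{\mathcal F_{nn}}(p_x,p_{g(\mathbf v;Z)}).$$

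The main theorem of Ji, Zhou and Liang [3, Theorem 1] bounds $\mathcal E$ with high probability. Its proof first concentrates a uniform deviation around its mean, and then bounds that mean using an independent copy of the data, known as a ghost sample. The accompanying results on minimax optimality call on further machinery. This raises two questions.

Q1: Can the upper bound be proved in a single stage, without a ghost sample and without loss in the constants?

Q2: Do its explicit form and the nearly matching lower bound have equally elementary proofs?

### A. Our Contributions

We answer Q1 with Lemma 1, which bounds the exponential moment of a centered sum directly by the mean of a Rademacher sum. Its proof conditions on one sample at a time, as the proof of McDiarmid's inequality already does. The saving is that the symmetrization stage shrinks to one line of convexity inside this induction. No copy of the data is introduced, no samples are exchanged, and the mean of the uniform deviation is never estimated separately.

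We then answer Q2 affirmatively. The table compares the ingredients, and everything in its last column is proved below.

| Result of [3] | Earlier route | This paper |
|---|---|---|
| Theorem 1 | Hoeffding's lemma, McDiarmid's inequality, ghost-sample symmetrization | Hoeffding's lemma and a midpoint inequality, in one induction |
| Corollary 1 | Layer peeling, contraction theorem, concentration of a norm | Layer peeling and two inequalities for a single random sign |
| Theorem 2 | Three hypotheses, KL estimates, Fano's inequality | Two hypotheses and Cauchy–Schwarz |

### B. Related Work

**Estimation error of GANs:** Kurri et al. [4] adapt the proof in [3] to other losses. Hasan and Sang [5] reduce a related error to uniform deviations and then use VC theory, which introduces a logarithmic factor. Ji and Liang [6] apply a McDiarmid-type inequality to both sample sets jointly. The shortest earlier route to the main theorem that we know combines the standard reduction to a uniform deviation, such a joint concentration step, and the symmetrization used in [7]. We keep the reduction and replace the other two steps.

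**Concentration and symmetrization:** Lemma 1 uses Hoeffding's lemma [8] and the successive conditioning of [9]. Replacing summands one at a time goes back to Lindeberg, and potentials that average over the remaining random signs appear in online learning [10]. The midpoint step is akin to the random-selector proof of decoupling [11]. We know of no source that uses it for symmetrization, although it is elementary enough to be folklore.

**Rademacher complexity of neural networks:** Peeling layers under Frobenius norm constraints is due to Neyshabur, Tomioka and Srebro [12]. Doing so inside an exponential moment is due to Golowich, Rakhlin and Shamir [13]. We follow their scheme, but replace the contraction theorem [14, Theorem 4.12] by a direct argument for the absolute value. Truong [15] also treats ReLU-type activations through absolute values. The hyperbolic cosine inequality that we use is a special case of an argument of Pinelis [16].

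**Minimax lower bounds:** We use Le Cam's classical two-point method in its chi-square form [17, Chapter 2]. Two-point arguments were applied to the estimation of the neural net distance in [6]. The family of distributions and the test network in our proof come from [3].

## II. Estimation Error and Minimax Optimality

### A. Problem Formulation

We work in the setting of [3]. The discriminator and the generator are

$$f(\mathbf w;\mathbf x)=\mathbf w_d^{\mathsf T}\sigma_{d-1}(\mathbf W_{d-1}\cdots\sigma_1(\mathbf W_1\mathbf x)),\qquad g(\mathbf v;Z)=\mathbf V_s\phi_{s-1}(\mathbf V_{s-1}\cdots\phi_1(\mathbf V_1Z)).$$

The activations $\sigma_i$ and $\phi_j$ act entrywise and have Lipschitz constants $L_w(i)$ and $L_v(j)$. The compact parameter sets $W$ and $V$ are defined by

$$\|\mathbf W_i\|_F\le M_w(i),\qquad \|\mathbf w_d\|\le M_w(d),\qquad \|\mathbf V_j\|_F\le M_v(j).$$

Since the Frobenius norm dominates the operator norm, $f(\mathbf w;\cdot)$ and $g(\mathbf v;\cdot)$ are Lipschitz with respective constants

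$$U_w=\prod_{i=1}^dM_w(i)\prod_{i=1}^{d-1}L_w(i),\qquad U_v=\prod_{j=1}^sM_v(j)\prod_{j=1}^{s-1}L_v(j).$$

Let $\mathcal P_X$ be the set of Borel probability measures on $\{\|\mathbf x\|\le B_x\}$, and let $p_z$ be supported on $\{\|Z\|\le B_z\}$. The samples $\mathbf x_1,\dots,\mathbf x_n\sim p_x\in\mathcal P_X$ and $Z_1,\dots,Z_m\sim p_z$ are independent. All the constants above are positive, and logarithms are natural. The symbols $\epsilon_i$ denote independent uniform signs, independent of everything else.

### B. Upper Bound on Estimation Error

**Definition 1** (Rademacher complexity). *The complexities of the discriminator class and of the compositional class are*

$$\mathcal R(\mathcal F_W)=\mathbb E\sup_{\mathbf w}\Big|\frac1n\sum_{i=1}^n\epsilon_if(\mathbf w;\mathbf x_i)\Big|,\qquad \mathcal R(\mathcal H_{W\times V})=\mathbb E\sup_{\mathbf w,\mathbf v}\Big|\frac1m\sum_{j=1}^m\epsilon_jf(\mathbf w;g(\mathbf v;Z_j))\Big|,$$

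*where the expectations are over both the samples and the signs.*

**Theorem 1.** *Let $\tau=U_w\sqrt{B_x^2/n+B_z^2U_v^2/m}$ and $0<\delta<1$. With probability at least $1-\delta$, every minimizer in (1) satisfies*

$$\mathcal E\le4\mathcal R(\mathcal F_W)+4\mathcal R(\mathcal H_{W\times V})+2\tau\sqrt{2\log(1/\delta)}.\tag{2}$$

*Proof.* See Appendix A-A. □

Theorem 1 of [3] asserts (2) with the smaller confidence $1-2\delta$, and with $\tau$ replaced by the larger quantity $U_w(B_x/\sqrt n+B_zU_v/\sqrt m)$. It therefore follows in full, for arbitrary Lipschitz activations.

For activations such as ReLU, the complexities can be bounded explicitly.

**Corollary 1.** *Suppose that every activation $\sigma$ of both networks satisfies $\sigma(\alpha r)=\alpha\sigma(r)$ for all $\alpha\ge0$. With probability at least $1-\delta$,*

$$\mathcal E\le4B_xU_w\sqrt{\frac{2d\log2}{n}}+4B_zU_wU_v\sqrt{\frac{2(d+s-1)\log2}{m}}+2\tau\sqrt{2\log(1/\delta)}.$$

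*Proof.* See Appendix A-B. □

This implies [3, Corollary 1], which has $3$ in place of $2\log2$. If the generator can represent $p_x$ and $m/n\to\infty$, it also gives the $n^{-1/2}$ rate of [3, Corollary 2].

### C. Minimax Lower Bound

Let $h(r)=M_w(d)\sigma_{d-1}(M_w(d-1)\cdots\sigma_1(M_w(1)r))$ and $\Delta=h(B_x)-h(-B_x)$.

**Theorem 2** (Minimax lower bound). *For every $n\ge1$, with the infimum taken over all estimators based on $\mathbf x_1,\dots,\mathbf x_n$,*

$$\inf_{\widehat p_n}\sup_{p_x\in\mathcal P_X}\mathbb P\Big\{d_{\mathcal F_{nn}}(\widehat p_n,p_x)\ge\frac{0.075\,\Delta}{\sqrt n}\Big\}\ge0.423.$$

*Proof.* See Appendix B. □

This implies [3, Theorem 2], which has threshold $0.015\,\Delta/\sqrt n$ and probability greater than $0.42$. For ReLU networks with $d\ge2$, we have $\Delta=B_x\prod_iM_w(i)=B_xU_w$. In the regime just described, the upper and lower bounds thus agree up to a factor of order $\sqrt d$.

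## III. A Remark on the Generalization Error of SGM

Theorem 3 of [3] is a separate statement about the stochastic gradient method (SGM), and the results above do not depend on it. We do not reprove it, because its constant is incorrect as printed.

To see this, take $f(w;x)=ax$ with $a>0$, and $g(v;Z)=Z\sin v$. Let the target samples be zero and let $Z$ be uniform on $\{\pm1\}$. Assumption 1 of [3] holds with $\sigma_f^x=a$, $\sigma_g=L_g=1$ and all other constants zero, so the stepsize $1/(at\log t)$ is admissible.

Start from $v_2=0$, since $t=2$ is the first index at which this stepsize is defined. One step gives $v_3=Z_\zeta/(2\log2)$, where $\zeta$ is the sampled index. The expected generalization error is

$$\mathbb E\Big[\frac am\sum_{j=1}^mZ_j\sin v_3\Big]=\frac am\sin\frac1{2\log2}.$$

For small $a$, this exceeds the stated bound $(4a^2/m)\log3$.

## IV. Conclusion

The estimation error bound of Ji, Zhou and Liang follows by iterating one inequality for a single random variable. The argument uses the networks only through their continuity and the bounded influence of each sample. The explicit upper bound and the minimax lower bound also have short proofs from convexity and Cauchy–Schwarz.

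## Appendix A: Proof of Theorem 1 and Corollary 1

### A. Proof of Theorem 1

**Lemma 1.** *Let $Y_1,\dots,Y_k$ be independent random elements of a separable Banach space, where $Y_i$ takes values in a set of diameter at most $c_i$. Every convex $\lambda$-Lipschitz real function $N$ on this space satisfies*

$$\log\mathbb E\exp N\Big(\sum_{i=1}^k(Y_i-\mathbb EY_i)\Big)\le\mathbb EN\Big(2\sum_{i=1}^k\epsilon_iY_i\Big)+\frac{\lambda^2}8\sum_{i=1}^kc_i^2.$$

*Proof.* Let $k=1$, drop the index, and put $\xi=N(Y-\mathbb EY)$. Since $Y-\mathbb EY$ is the midpoint of $2Y$ and $-2\mathbb EY$, convexity gives

$$\mathbb E\xi\le\tfrac12\mathbb EN(2Y)+\tfrac12N(-2\mathbb EY)\le\tfrac12\mathbb EN(2Y)+\tfrac12\mathbb EN(-2Y)=\mathbb EN(2\epsilon Y).$$

The variable $\xi$ lies in an interval of length $\lambda c$. The second derivative of $\psi(t)=\log\mathbb Ee^{t\xi}$ is the variance of $\xi$ under the law reweighted by $e^{t\xi}$, so it is at most $(\lambda c/2)^2$. Taylor's formula gives Hoeffding's bound $\psi(1)\le\mathbb E\xi+\lambda^2c^2/8$, which settles the case $k=1$.

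For $k>1$, the function $N_1(y)=\mathbb EN(y+2\sum_{i<k}\epsilon_iY_i)$ is again convex and $\lambda$-Lipschitz. Given $Y_k$, the induction hypothesis for $N(\,\cdot+Y_k-\mathbb EY_k)$ reads

$$\mathbb E\Big[\exp N\Big(\sum_{i\le k}(Y_i-\mathbb EY_i)\Big)\,\Big|\,Y_k\Big]\le\exp\Big(N_1(Y_k-\mathbb EY_k)+\frac{\lambda^2}8\sum_{i<k}c_i^2\Big).$$

Take expectations and apply the case $k=1$ to $N_1$. □

*Proof of Theorem 1.* In the space of continuous functions on $W\times V$ with the supremum norm, set

$$Y_i(\mathbf w,\mathbf v)=\tfrac1nf(\mathbf w;\mathbf x_i),\qquad Y_{n+j}(\mathbf w,\mathbf v)=-\tfrac1mf(\mathbf w;g(\mathbf v;Z_j)).$$

Their sum $L_S$ is the empirical GAN objective, and $L=\mathbb EL_S$ is the population objective. Put $\Phi=\|L_S-L\|_\infty$. For every $\mathbf v$, (1) gives

$$\max_{\mathbf w}L(\mathbf w,\widehat{\mathbf v}^*)\le\max_{\mathbf w}L_S(\mathbf w,\widehat{\mathbf v}^*)+\Phi\le\max_{\mathbf w}L_S(\mathbf w,\mathbf v)+\Phi\le\max_{\mathbf w}L(\mathbf w,\mathbf v)+2\Phi.$$

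Hence $\mathcal E\le2\Phi$.

The Lipschitz bounds allow $c_i=2U_wB_x/n$ and $c_{n+j}=2U_wU_vB_z/m$, whose squares sum to $4\tau^2$. Write $R=\mathcal R(\mathcal F_W)+\mathcal R(\mathcal H_{W\times V})$. Lemma 1 with $N=\lambda\|\cdot\|_\infty$ and the triangle inequality yield

$$\log\mathbb Ee^{\lambda\Phi}\le2\lambda R+\lambda^2\tau^2/2.$$

Markov's inequality with $\lambda=u/\tau$ now gives $\mathbb P\{\Phi>2R+\tau u\}\le e^{-u^2/2}$. Taking $u=\sqrt{2\log(1/\delta)}$ proves (2). □

*Remark.* If the two i.i.d. sample sets depend on each other, apply the last paragraph to each set separately and add the two bounds. This gives exactly the inequality of [3], with confidence $1-2\delta$.

### B. Proof of Corollary 1

It suffices to show that

$$\mathcal R(\mathcal F_W)\le B_xU_w\sqrt{(2d\log2)/n}.\tag{3}$$

Indeed, $f(\mathbf w;g(\mathbf v;\cdot))$ is a network of depth $d+s-1$ whose merged layer satisfies $\|\mathbf W_1\mathbf V_s\|_F\le M_w(1)M_v(s)$. Thus (3) applies to the compositional class as well, and Theorem 1 finishes the proof.

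By homogeneity, we may assume that $B_x$ and all $M_w(i)$ and $L_w(i)$ equal $1$. Fix the samples and $\lambda>0$. For a nonempty bounded set $T\subset\mathbb R^n$, let

$$\Psi(T)=\mathbb E_\epsilon\sup_{t\in T}e^{\lambda|\langle\epsilon,t\rangle|}.$$

**Step 1: remove an activation.** We claim that $\Psi(\sigma(T))\le2\Psi(T)$. A positive-homogeneous $1$-Lipschitz function has the form $\sigma(r)=ar+b|r|$ with $|a|+|b|\le1$, so it is a convex combination of $\pm r$ and $\pm|r|$. Since $\Psi(\sigma(T))$ is convex and even in $\sigma$, only $\sigma(r)=|r|$ needs proof.

For any bounded function $u$ on $T$, put $A_\pm=\sup_t(u(t)\pm t_i)$. Then

$$\sup_t(u(t)+|t_i|)=\max(A_+,A_-),\qquad\sup_t(u(t)-|t_i|)\le\min(A_+,A_-).$$

Hence replacing $|t_i|$ by $t_i$ cannot decrease $\mathbb E_{\epsilon_i}\sup_te^{\lambda(u(t)+\epsilon_i|t_i|)}$. Making this replacement for $i=1,\dots,n$, each time conditioning on the other signs, we obtain

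$$\Psi(\sigma(T))\le2\,\mathbb E\sup_te^{\lambda\sum_i\epsilon_i|t_i|}\le2\,\mathbb E\sup_te^{\lambda\sum_i\epsilon_it_i}\le2\Psi(T).$$

The first inequality uses $e^{|y|}\le e^y+e^{-y}$ and the symmetry of $\epsilon$.

**Step 2: remove a layer.** Let $T_k$ be the set of vectors $(q(\mathbf x_i))_{i\le n}$, where $q$ ranges over normalized scalar networks of depth $k$ and arbitrary widths, with activations $\sigma_1,\dots,\sigma_{k-1}$. By homogeneity, a network of depth $k+1$ equals

$$\sum_jw_j\|\mathbf r_j\|\,\sigma_k(q_j(\mathbf x)),$$

where the $w_j$ are its output weights, the $\mathbf r_j$ are the nonzero rows of $\mathbf W_k$, and $q_j$ is the depth-$k$ network with output vector $\mathbf r_j/\|\mathbf r_j\|$. Cauchy–Schwarz gives $\sum_j|w_j|\|\mathbf r_j\|\le1$. Therefore

$$\Psi(T_{k+1})\le\Psi(\sigma_k(T_k))\le2\Psi(T_k).$$

**Step 3: bound the linear layer.** The function $r\mapsto\cosh\sqrt r$ is convex on $[0,\infty)$, as its power series has nonnegative coefficients. The two numbers $\|\mathbf y\pm\mathbf x\|^2$ have the same average as $(\|\mathbf y\|\pm\|\mathbf x\|)^2$ and lie between them. Hence

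$$\mathbb E\cosh\|\mathbf y+\epsilon_i\mathbf x\|\le\tfrac12\sum_\pm\cosh(\|\mathbf y\|\pm\|\mathbf x\|)=\cosh\|\mathbf y\|\cosh\|\mathbf x\|.$$

Applying this $n$ times gives

$$\Psi(T_1)\le2\,\mathbb E\cosh\Big\|\lambda\sum_i\epsilon_i\mathbf x_i\Big\|\le2(\cosh\lambda)^n\le2e^{n\lambda^2/2}.$$

The three steps show that $\Psi(T_d)\le2^de^{n\lambda^2/2}$. By Jensen's inequality,

$$\mathbb E_\epsilon\sup_{t\in T_d}|\langle\epsilon,t\rangle|\le\frac{d\log2}\lambda+\frac{n\lambda}2.$$

Choose $\lambda=\sqrt{(2d\log2)/n}$, divide by $n$, and average over the samples to obtain (3). □

## Appendix B: Proof of Theorem 2

The distance is nonnegative, so we may assume $\Delta>0$. Let $\widetilde f$ be the discriminator whose $i$th layer has first entry $M_w(i)$ and all other entries zero. Then $\widetilde f(\pm B_x\mathbf e_1)=h(\pm B_x)$, where $\mathbf e_1$ is the first coordinate vector.

Let $p_\theta$ be the law of $\omega B_x\mathbf e_1$, where $\omega\in\{\pm1\}$ has mean $\theta$. We compare $p_0$ with $p_\theta$ for $\theta=0.3/\sqrt n$, and write $\mathbb P_0$ and $\mathbb P_\theta$ for the laws of the sample. Both $\widetilde f$ and $-\widetilde f$ are discriminators, so every estimator satisfies

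$$d_{\mathcal F_{nn}}(\widehat p_n,p_0)+d_{\mathcal F_{nn}}(\widehat p_n,p_\theta)\ge\mathbb E_{p_\theta}\widetilde f-\mathbb E_{p_0}\widetilde f=\theta\Delta/2.$$

Let $A$ be the event that the first distance is at least $\theta\Delta/4=0.075\,\Delta/\sqrt n$. On $A^c$, the second distance exceeds this threshold.

Under $\mathbb P_0$, the likelihood ratio $\Lambda=\prod_{i=1}^n(1+\theta\omega_i)$ has mean $1$ and second moment $(1+\theta^2)^n\le e^{0.09}$. By Cauchy–Schwarz,

$$\mathbb P_\theta(A)-\mathbb P_0(A)=\operatorname{Cov}_0(\mathbf 1_A,\Lambda)\le\tfrac12\sqrt{e^{0.09}-1}<0.154.$$

Thus $\mathbb P_0(A)+\mathbb P_\theta(A^c)>0.846$, and one of these two probabilities exceeds $0.423$. □
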